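# Data-Driven Allocation of Vaccines: An Approximation Scheme and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of vaccines against a susceptible-infected-susceptible epidemic in a directed network whose contact rates are known only through prior intervals and a time series. The networks that explain the data form a nonconvex set. Han, Preciado, Nowzari, and Pappas relaxed this set to a single polytope, without a bound on the resulting loss. We give an approximation scheme for the nonconvex problem itself. For every $\varepsilon>0$, one conic geometric program certifies a decay rate for all networks that explain the data. This rate is at least as good as the exact robust optimum when an additional fitting error $\varepsilon$ is allowed. If every node is observed, the running time is $2^{O(W/\varepsilon)}$ times a polynomial, where $W$ is the largest total width of the prior intervals at a node. This exponent is optimal under the Gap Exponential Time Hypothesis. With $h$ unobserved nodes of bounded gain, bounded $W$, and $T$ steps of low-noise data, the exponent is $O(h\varepsilon^{-2}\log 2T)$. This is optimal up to the logarithm under the Exponential Time Hypothesis, even for $h=1$.

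## I. Introduction

Networked susceptible-infected-susceptible (SIS) models describe an infection that moves between districts along commuting or transportation links. In the discrete-time mean-field model [1], [2], the spectral radius of a nonnegative matrix bounds the rate at which the infection dies out. When the contact rates are known, Preciado et al. [3] showed that the best use of a vaccination budget can be found by geometric programming.

Contact rates are seldom known. Han, Preciado, Nowzari, and Pappas [4] therefore proposed to minimize the largest spectral radius among all networks that agree with prior bounds and with an observed time series. Their main result [4, Prop. 4] rewrites this problem as a robust geometric program. Since the uncertainty set is defined by polynomial equations, they enlarge it to a polytope [4, Lemma 5] and solve the resulting conic geometric program [5]. This gives an upper bound on the optimum, whose quality they assess by simulation.

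Later work treats neighboring questions. Ogura et al. [6] handle norm-bounded uncertainty around a given network. Miller et al. [7] stabilize all positive *linear* systems that agree with noisy data, a setting in which the uncertainty set is already a polytope; see [8] for the wider theory of data informativity. Bizzotto et al. [9] bound the reproduction number of a partially known next-generation matrix. On the identification side, Prasse and Van Mieghem [10] proved that maximum-likelihood reconstruction of a stochastic SIS network is NP-hard, and Lokhov [11] studied reconstruction with unobserved nodes. We know of no earlier approximation guarantee or complexity lower bound for the allocation problem of [4].

In this paper we provide both. We enclose the uncertainty set in a finite union of polytopes, all of whose points fit the data up to an additional error $\varepsilon$. Under full observation, the number of polytopes per node is at most $2^{6W/\varepsilon}$, whatever the number of nodes, the degrees, and the length of the time series. By comparison, a grid on the contact rates is exponential in the in-degree. The union still leads to a single convex program. We then show that the exponent cannot be improved under standard hypotheses, and that the loss of one sensor can raise it from $1/\varepsilon$ to $1/\varepsilon^2$. Some tolerance is necessary: without it, finding an allocation within $1/20$ of the optimum is NP-hard.

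Section II states the model and the problem. Section III develops the scheme and states the lower bounds, which are proved in the Appendix. Section IV compares the scheme with [4] on two examples.

## II. Preliminaries & Problem Definition

Vectors are written in boldface, and $\preceq$ is the entrywise order. We write $[n]=\{1,\dots,n\}$, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix.

### A. SIS Model in Directed Networks

Let $B=[\beta_{ij}]\in[0,1]^{n\times n}$ be the matrix of contact rates, and let $\mathbf b_i$ be its $i$th row. A diagonal entry represents transmission within a district. Let $\delta_i^0\in[0,1]$ be the natural recovery rate of node $i$. Before any intervention, the infected fractions $\mathbf p(t)\in[0,1]^n$ obey $p_i(t+1)=F_i(\mathbf b_i,\mathbf p(t))$, where

$$
F_i(\mathbf b,\mathbf p)\triangleq(1-p_i)\bigl(1-\Pi(\mathbf b,\mathbf p)\bigr)+(1-\delta_i^0)p_i,
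\qquad
\Pi(\mathbf b,\mathbf p)\triangleq\prod_{j=1}^n(1-b_jp_j).
\tag{1}
$$

Vaccination lowers the coefficient $1-\delta_i^0$ to a value $d_i$. The controlled dynamics are bounded above by the linear system with matrix $M(B,\mathbf d)\triangleq B+\operatorname{diag}(\mathbf d)$, so the aim is to make $\rho(M(B,\mathbf d))$ small. We do not assume strong connectivity.

### B. Problem Formulation

As in [4], we are given the rates $\delta_i^0$ and prior intervals $\beta_{ij}\in[\underline\beta_{ij},\overline\beta_{ij}]\subseteq[0,1]$. An absent edge has the interval $[0,0]$. We are also given data $p_i(t)\in[0,1]$ for $t=0,\dots,T$ and for $i$ in a set $\mathcal V_S$ of sensor nodes. The other nodes are *hidden*. They form a set $\mathcal V_H$ of size $h$. All inputs are rational.

The set $\mathcal A$ of feasible allocations is defined by a set $\mathcal V_C$ of control nodes and a budget $C>0$:

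$$
\sum_{i\in\mathcal V_C}g_i(d_i)\le C,\qquad
\underline d_i\le d_i\le 1-\delta_i^0\ \ (i\in\mathcal V_C),\qquad
d_i=1-\delta_i^0\ \ (i\notin\mathcal V_C).
$$

Here $0<\underline d_i<1-\delta_i^0$. Each cost $g_i$ is decreasing, vanishes at $1-\delta_i^0$, and is a posynomial with bounded exponents minus a constant.

A *completion* is a sequence $\mathbf p(0),\dots,\mathbf p(T)\in[0,1]^n$ that agrees with the data on $\mathcal V_S$. The *residual* of row $i$ along a completion is

$$
\max_{0\le t<T}\bigl|p_i(t+1)-F_i(\mathbf b_i,\mathbf p(t))\bigr|.
$$

For $\eta\ge0$, let $\Delta_\eta$ be the set of matrices within the prior intervals for which some completion makes all $n$ residuals at most $\eta$. This set is compact. Define

$$
J_\eta(\mathbf d)\triangleq\max_{B\in\Delta_\eta}\rho(M(B,\mathbf d)),
\qquad
\rho^*_\eta\triangleq\min_{\mathbf d\in\mathcal A}J_\eta(\mathbf d).
$$

The robust allocation problem of [4] is the case $\eta=0$. The hidden states are left implicit there, and we require them to follow (1). A positive $\eta$ allows for noise in the dynamics.

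**Problem 1.** Given $\eta\ge0$ with $\Delta_\eta\ne\emptyset$, and $\varepsilon,\zeta\in(0,1]$, find $\mathbf d\in\mathcal A$ such that

$$J_\eta(\mathbf d)\le\rho^*_{\eta+\varepsilon}+\zeta.$$

Three parameters enter the running time. The first is the *prior width*

$$
W\triangleq\max_i\sum_j w_{ij},\qquad w_{ij}\triangleq\overline\beta_{ij}-\underline\beta_{ij}.
$$

For the priors in the simulations of [4], $W$ is the largest weighted in-degree of the true network. The second is a bound $\bar p\in(0,1]$ on the observed fractions when $h=0$. We put $\bar p=1$ when $h>0$.

The third measures the effect of hidden nodes on sensors. Let $\overline B=[\overline\beta_{ij}]$, with blocks $\overline B_{SH}$ and $\overline B_{HH}$ indexed by $\mathcal V_S$ and $\mathcal V_H$. Put

$$
\ell_i\triangleq\max\{1-\delta_i^0,\ \delta_i^0-\Pi(\overline{\mathbf b}_i,\mathbf 1)\},
\qquad
L\triangleq\overline B_{HH}+\operatorname{diag}(\ell_i)_{i\in\mathcal V_H}.
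$$

The *hidden gain* is

$$
\Gamma\triangleq\max\Bigl\{1,\ \Bigl\|\overline B_{SH}\sum_{t=0}^{T-1}L^t\Bigr\|_\infty\Bigr\}.
$$

It is bounded independently of $T$ if $\rho(L)<1$. When the hidden recovery rates are at most $1/2$, this condition says that the hidden nodes alone are below the epidemic threshold at their largest prior rates.

## III. Data-Driven Resource Allocation

We first identify a class of nonconvex uncertainty sets for which robust allocation is exactly a convex problem. We then construct a set in this class that lies between $\Delta_\eta$ and $\Delta_{\eta+\varepsilon}$.

### A. Robust Geometric Programming over Unions of Product Sets

The next lemma is a quantitative form of the known Collatz–Wielandt formula for matrices with independent rows, due to Blondel, Nesterov, and Protasov [12], [13]. We include a proof because we need the bounds on $\mathbf u$.

**Lemma 2.** Let $\mathcal R_1,\dots,\mathcal R_n\subseteq[0,1]^n$ be nonempty and compact, and let $\mathbf d\in[0,1]^n$. Let $\bar\rho$ be the maximum of $\rho(M(B,\mathbf d))$ over all matrices with rows $\mathbf b_i\in\mathcal R_i$. If $\mathbf u\succ\mathbf 0$ satisfies

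$$
\mathbf b^T\mathbf u+d_iu_i\le\lambda u_i\qquad\text{for all }i\in[n],\ \mathbf b\in\mathcal R_i,
\tag{2}
$$

then $\bar\rho\le\lambda$. Conversely, if $\lambda=\bar\rho+\zeta$ with $\zeta\in(0,1]$, then (2) has a solution with $1/(n+2)\le u_i\le n!\,((n+2)/\zeta)^n$.

*Proof.* Under (2), each $M(B,\mathbf d)$ is diagonally similar to a nonnegative matrix with row sums at most $\lambda$. This proves the first claim.

For the converse, put $R(B)=(\lambda I-M(B,\mathbf d))^{-1}$. This matrix is continuous in $B$, and its Neumann series shows that it is entrywise at least $I/\lambda$. Choose $B$ to maximize $\mathbf 1^TR(B)\mathbf 1$, and let $\mathbf u=R(B)\mathbf 1$. Suppose that $\mathbf b^T\mathbf u>\mathbf b_i^T\mathbf u$ for some $\mathbf b\in\mathcal R_i$. Replacing row $i$ by $\mathbf b$ gives a matrix $B'$ for which

$$R(B')\mathbf 1-\mathbf u=R(B')(B'-B)\mathbf u$$

is nonnegative and nonzero. This contradicts the choice of $B$. Since $M(B,\mathbf d)\mathbf u=\lambda\mathbf u-\mathbf 1$, we obtain (2).

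Finally, $\lambda\le n+2$ gives the lower bound on $u_i$. The upper bound follows from Cramer's rule and $|\det(\lambda I-M(B,\mathbf d))|\ge\zeta^n$. ∎

Now let $\mathcal Z$ be a finite set of *scenarios*. For each $z\in\mathcal Z$ and $i\in[n]$, let $\mathcal P_{z,i}$ be a nonempty finite list of nonempty rational polytopes $P=\{\mathbf b\succeq\mathbf 0:A_P\mathbf b\preceq\mathbf c_P\}\subseteq[0,1]^n$. Define

$$
\widehat\Delta\triangleq\bigcup_{z\in\mathcal Z}\Bigl\{B:\ \mathbf b_i\in\bigcup_{P\in\mathcal P_{z,i}}P\ \text{ for all }i\Bigr\}.
\tag{3}
$$

We use one vector $\mathbf u^z$ for each scenario, and we dualize each polytope as in [4]:

$$
\begin{aligned}
\text{minimize}\quad&\lambda\\
\text{subject to}\quad&\mathbf d\in\mathcal A,\qquad\mathbf u^z\succ\mathbf 0,\qquad\boldsymbol\nu_{z,i,P}\succeq\mathbf 0,\\
&\mathbf u^z/u_i^z\preceq A_P^T\boldsymbol\nu_{z,i,P},\qquad\mathbf c_P^T\boldsymbol\nu_{z,i,P}+d_i\le\lambda,\\
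&\text{for all }z\in\mathcal Z,\ i\in[n],\ P\in\mathcal P_{z,i}.
\end{aligned}
\tag{4}
$$

This is a conic geometric program. It becomes convex when $\mathbf u^z$ and the controlled entries of $\mathbf d$ are expressed in logarithmic coordinates.

**Proposition 3.** Every feasible point of (4) satisfies $\max_{B\in\widehat\Delta}\rho(M(B,\mathbf d))\le\lambda$. The infimum of (4) is

$$\lambda^*=\min_{\mathbf d\in\mathcal A}\max_{B\in\widehat\Delta}\rho(M(B,\mathbf d)).$$

A feasible point with $\lambda\le\lambda^*+\zeta$ can be found in time polynomial in the size of (4) and $\log(1/\zeta)$.

*Proof.* By linear programming duality, a suitable $\boldsymbol\nu_{z,i,P}$ exists exactly when

$$\max_{\mathbf b\in P}\mathbf b^T\mathbf u^z/u_i^z+d_i\le\lambda.\tag{5}$$

Applying Lemma 2 to each scenario proves the first two claims.

For the last claim, minimize the maximum of the left sides of (5). In logarithmic coordinates this function is convex, and its values and subgradients are obtained by linear programming. By Lemma 2, we can restrict each $\log\mathbf u^z$ to a box of polynomial radius at a loss of $\zeta/2$. Since $C>0$ and the costs vanish at the natural rates, the feasible controls contain an explicit cube whose side has polynomial bit length. The ellipsoid method [14] therefore applies. ∎

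### B. Polyhedral Cover of the Data-Coherent Networks

We now approximate the product in (1) by a monotone function of one linear form. The argument is in the spirit of Le Cam's Poisson approximation [15], which was used to build small covers in [16]. Here the expansion is centered at an arbitrary point, and its error depends only on the largest coordinate of the displacement.

**Lemma 4.** Let $\mathbf 0\preceq\mathbf a\preceq\mathbf b\preceq\mathbf 1$ and $\mathbf p\in[0,1]^n$. Then

$$
0\le\Pi(\mathbf a,\mathbf p)\,e^{-(\mathbf b-\mathbf a)^T\mathbf p}-\Pi(\mathbf b,\mathbf p)\le\max_j\,(b_j-a_j)p_j .
$$

*Proof.* Put $\alpha_j=a_jp_j$, $\xi_j=(b_j-a_j)p_j$, $s_j=\alpha_j+\xi_j\le1$, and $s=\sum_js_j$. The two products have factors $U_j=(1-\alpha_j)e^{-\xi_j}$ and $V_j=1-s_j$. From $1-\xi\le e^{-\xi}\le1-\xi+\xi^2/2$ we obtain

$$
0\le V_j\le U_j\le e^{-s_j},\qquad U_j-V_j\le\alpha_j\xi_j+\xi_j^2/2\le\xi_js_j.
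$$

Replacing one factor at a time gives

$$
0\le\prod_jU_j-\prod_jV_j\le\sum_j\xi_js_je^{s_j-s}\le se^{1-s}\max_j\xi_j\le\max_j\xi_j.\qquad∎
$$

It follows that short prior intervals never need to be subdivided, however many of them there are.

**Lemma 5.** Fix a completion, a node $i$, and $\eta'\ge0$. One can compute at most $K\triangleq2^{6W\bar p/\varepsilon}$ rational polytopes in the prior box of row $i$, each given by at most $2(n+T)$ inequalities, such that:

(a) every row in the prior box with residual at most $\eta'$ lies in one of them;

(b) every row in one of them has residual at most $\eta'+\varepsilon/2$.

The time is polynomial in $K$ and the input size.

*Proof.* Put $\theta=\varepsilon/(6\bar p)$. Starting from its lower endpoint, cut the $j$th prior interval into $\max\{1,\lceil w_{ij}/\theta\rceil\}\le2^{w_{ij}/\theta}$ pieces of length $\theta$, the last possibly shorter. This divides the prior box into at most $2^{W/\theta}=K$ cells.

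Consider a cell $Q$ with lower corner $\mathbf a$. For $y\ge0$ define

$$
G_i(y;\mathbf a,\mathbf p)\triangleq(1-p_i)\bigl(1-\Pi(\mathbf a,\mathbf p)e^{-y}\bigr)+(1-\delta_i^0)p_i.
\tag{6}
$$

This function is nondecreasing and 1-Lipschitz in $y$. By Lemma 4, every $\mathbf b\in Q$ satisfies

$$
\bigl|F_i(\mathbf b,\mathbf p(t))-G_i\bigl((\mathbf b-\mathbf a)^T\mathbf p(t);\mathbf a,\mathbf p(t)\bigr)\bigr|\le\varepsilon/6.
\tag{7}
$$

The sets $I_t(r)=\{y\in[0,n]:|G_i(y;\mathbf a,\mathbf p(t))-p_i(t+1)|\le r\}$ are intervals. By bisection, find a closed rational interval $I_t$, possibly empty, with

$$I_t(\eta'+\varepsilon/6)\subseteq I_t\subseteq I_t(\eta'+\varepsilon/3).$$

The polytope for this cell is

$$P=\{\mathbf b\in Q:(\mathbf b-\mathbf a)^T\mathbf p(t)\in I_t\text{ for all }0\le t<T\}.$$

Both (a) and (b) follow from (7) and the triangle inequality. ∎

### C. Scenarios for the Hidden Nodes

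Hidden states couple the rows of $B$. We remove this coupling by listing approximate hidden trajectories. A grid gives a list whose length is exponential in $T$. To obtain polynomial length, we describe a trajectory by the few times at which an online predictor must be corrected. This device is known in online learning [17], and the potential argument is that of weak regularity [18], [19].

**Lemma 6.** One can list a set $\mathcal Z$ of at most $S$ completions such that every $B\in\Delta_\eta$ has all residuals at most $\eta+\varepsilon/2$ along some member of $\mathcal Z$. We may take

(i) $S=1$, if $h=0$;

(ii) $S=(1+(2h+4)/\varepsilon)^{h(T+1)}$, in all cases;

(iii) $S=\bigl[(1+1/\theta)\,2^{W/\theta}\,(2T+1)^{W^2/\theta^2}\bigr]^h$ with $\theta=\varepsilon/(12\Gamma)$, if $\eta\le\varepsilon/(4\Gamma)$.

The time is polynomial in $S$ and the input size.

*Proof.* In case (i), the data are the only completion. For the other cases we use the identity

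$$
F_i(\mathbf b,\mathbf p)-F_i(\mathbf b,\mathbf p')=(p_i-p_i')\bigl(\Pi(\mathbf b,\mathbf p)-\delta_i^0\bigr)-(1-p_i')\bigl(\Pi(\mathbf b,\mathbf p)-\Pi(\mathbf b,\mathbf p')\bigr).
$$

For a row in the prior box, it implies

$$
|F_i(\mathbf b,\mathbf p)-F_i(\mathbf b,\mathbf p')|\le\ell_i|p_i-p_i'|+\sum_j\overline\beta_{ij}|p_j-p_j'|.
\tag{8}
$$

For (ii), round all hidden states down to multiples of $\varepsilon/(2h+4)$. By (8), each residual grows by at most $h+2$ times this step, which is $\varepsilon/2$.

For (iii), define a *code* for a hidden node $i$ to consist of:

1. an initial value $\tilde p_i(0)\in\theta\mathbb Z\cap[0,1]$;
2. the lower corner $\mathbf a_i$ of one of the at most $2^{W/\theta}$ cells of side at most $\theta$ in its prior box;
3. a list of at most $W^2/\theta^2$ pairs $(t,\sigma)\in\{0,\dots,T-1\}\times\{-1,1\}$.

There are at most $S$ ways to choose a code for every hidden node. Each choice is decoded into a completion $\tilde{\mathbf p}$ as follows. Start with $\mathbf y_i=\mathbf 0$. At time $t$, for each occurrence of a pair $(t,\sigma)$ in the list of node $i$, apply the update

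$$
y_{ij}\leftarrow y_{ij}+\sigma\,\frac{\theta}{W}\,w_{ij}\,\tilde p_j(t),\qquad j\in[n].
\tag{9}
$$

Then compute, by a fixed rounding rule, a rational $\tilde p_i(t+1)\in[0,1]$ within $\theta$ of

$$G_i\bigl(\max\{0,\mathbf y_i^T\tilde{\mathbf p}(t)\};\mathbf a_i,\tilde{\mathbf p}(t)\bigr).$$

Let $\mathcal Z$ be the set of decoded completions.

Take $B\in\Delta_\eta$, with a completion $\mathbf p$ that witnesses its membership. We construct suitable codes. Round $p_i(0)$ down, choose a cell that contains $\mathbf b_i$, and put $\mathbf x_i=\mathbf b_i-\mathbf a_i$. Build the lists in order of time, which is possible because $\tilde{\mathbf p}(t)$ depends only on pairs with earlier times. As long as

$$|(\mathbf x_i-\mathbf y_i)^T\tilde{\mathbf p}(t)|>\theta,$$

append $(t,\sigma)$, where $\sigma$ is the sign of this inner product, and apply (9). If $W=0$, no update occurs.

The potential $\Phi_i=\sum_{j:w_{ij}>0}(x_{ij}-y_{ij})^2/w_{ij}$ is nonnegative and initially at most $W$. Each update changes it by

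$$
-\frac{2\theta}{W}\bigl|(\mathbf x_i-\mathbf y_i)^T\tilde{\mathbf p}(t)\bigr|+\frac{\theta^2}{W^2}\sum_jw_{ij}\tilde p_j(t)^2\le-\frac{\theta^2}{W}.
$$

Hence each list has at most $W^2/\theta^2$ entries, and $\tilde{\mathbf p}\in\mathcal Z$.

Along $\tilde{\mathbf p}$, every hidden row of $B$ has residual at most $3\theta\le\varepsilon/4$. Indeed, Lemma 4, the stopping rule, and the rounding each contribute at most $\theta$. Taking the maximum with zero does not increase the error, since $\mathbf x_i^T\tilde{\mathbf p}(t)\ge0$.

It remains to treat the sensors. Let $\mathbf e(t)=(|p_i(t)-\tilde p_i(t)|)_{i\in\mathcal V_H}$. By (8),

$$\mathbf e(0)\preceq\theta\mathbf 1,\qquad\mathbf e(t+1)\preceq L\mathbf e(t)+(\eta+3\theta)\mathbf 1.$$

Thus $\mathbf e(t)\preceq(\eta+3\theta)\sum_{r=0}^tL^r\mathbf 1$. Using (8) again, every sensor row has residual at most $\eta+(\eta+3\theta)\Gamma\le\eta+\varepsilon/2$ along $\tilde{\mathbf p}$. ∎

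### D. Near-Optimal Resource Allocation

Take the scenarios of Lemma 6. For each scenario and each node, apply Lemma 5 with $\eta'=\eta+\varepsilon/2$. Discard the empty polytopes, and then discard every scenario in which some node has no polytope left. We call the resulting instance of (4) the *$\varepsilon$-program*.

**Theorem 7.** Suppose that $\Delta_\eta\neq\emptyset$. Every feasible point of the $\varepsilon$-program satisfies $J_\eta(\mathbf d)\le\lambda$, and its optimal value satisfies

$$\rho^*_\eta\le\lambda^*\le\rho^*_{\eta+\varepsilon}.$$

The program involves at most $nKS$ polytopes, where $K=2^{6W\bar p/\varepsilon}$ and $S$ is as in Lemma 6. Problem 1 can be solved deterministically in time polynomial in $K$, $S$, the input size, and $\log(1/\zeta)$. In particular, up to polynomial factors, the time is

$$
\begin{cases}
2^{O(W\bar p/\varepsilon)}&\text{if }h=0,\\[2pt]
(2T)^{O(h(1+W)^2\Gamma^2/\varepsilon^2)}&\text{if }h\ge1\text{ and }\eta\le\varepsilon/(4\Gamma).
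\end{cases}
$$

*Proof.* Let $\widehat\Delta$ be the set (3). By Lemma 6 and Lemma 5(a), every $B\in\Delta_\eta$ has all its rows in the polytopes of one scenario. That scenario is not discarded, so $B\in\widehat\Delta$. By Lemma 5(b), every $B\in\widehat\Delta$ has all residuals at most $\eta+\varepsilon$ along one completion. Therefore

$$\Delta_\eta\subseteq\widehat\Delta\subseteq\Delta_{\eta+\varepsilon},$$

and Proposition 3 gives the claims. ∎

The theorem also yields guarantees relative to the exact optimum $\rho^*_\eta$.

**Corollary 8.** As $\varepsilon\to0$, the value $\lambda^*$ converges to $\rho^*_\eta$. Moreover, if $\Delta_{\eta_0}\ne\emptyset$ and $\eta_1>\eta_0$, the upper bound $\rho^*_{\eta+\varepsilon}-\rho^*_\eta$ on the loss satisfies

$$
\frac1{\eta_1-\eta_0}\int_{\eta_0}^{\eta_1}(\rho^*_{\eta+\varepsilon}-\rho^*_\eta)\,d\eta\le\frac{(1+\rho(\overline B))\,\varepsilon}{\eta_1-\eta_0}.
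$$

*Proof.* Let $\mathbf d$ minimize $J_\eta$. As $\varepsilon\to0$, every limit point of maximizers for $J_{\eta+\varepsilon}(\mathbf d)$ lies in $\Delta_\eta$, because their completions range over a compact set. Hence $J_{\eta+\varepsilon}(\mathbf d)\to\rho^*_\eta$, which gives the convergence. The integral equals $\int_{\eta_1}^{\eta_1+\varepsilon}\rho^*_\eta\,d\eta-\int_{\eta_0}^{\eta_0+\varepsilon}\rho^*_\eta\,d\eta$, and $0\le\rho^*_\eta\le1+\rho(\overline B)$. ∎

*Remark 9.* For $\eta=0$, the inequalities of [4, Lemma 5] hold on $\Delta_0$, and each involves only one row. They can be added to our polytopes, after which $\lambda^*$ never exceeds the bound of [4]. The number of cells can also be smaller than $K$. If all in-degrees are at most $D$, it is at most $\lceil6/\varepsilon\rceil^D$. If $\sum_j(\beta_{ij}-\underline\beta_{ij})\le R$ is known to hold on $\Delta_\eta$, only cells whose lower corner obeys this bound are needed. There are at most $(n+1)^{6R\bar p/\varepsilon}$ such cells, even when every prior interval is $[0,1]$.

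### E. Optimality of the Exponents

We use two standard hypotheses about formulas in conjunctive normal form with $N$ variables and at most three literals per clause.

- The *Exponential Time Hypothesis* (ETH), in its equivalent sparse form [20], asserts that for some $c>0$, satisfiability of such formulas with $O(N)$ clauses cannot be decided in time $O(2^{cN})$.
- *Gap-ETH* [21], [22] asserts the same for distinguishing satisfiable formulas from those in which every assignment violates at least $\gamma_0N$ clauses, for some constant $\gamma_0>0$. By the linear-size reduction of [23], each variable may be assumed to occur a bounded number of times.

**Theorem 10.** Consider Problem 1 with $\eta=0$ and $\zeta=1/20$. Running times below are stated up to factors polynomial in the input size.

(a) Let $h=0$. Under Gap-ETH, the problem cannot be solved in time $2^{o(1/\varepsilon)}$, even when $W$ is bounded by a constant. Under ETH, it cannot be solved in time $2^{o(W)}$ for some fixed $\varepsilon>0$.

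(b) Let $W\le5/2$ and $\Gamma\le16$. Under ETH, the problem cannot be solved in time $2^{o(h/\varepsilon^2)}$. This remains true when $h=1$, and also for some fixed $\varepsilon>0$.

(c) Finding $\mathbf d\in\mathcal A$ with $J_0(\mathbf d)\le\rho_0^*+1/20$ is NP-hard, even when $h=0$.

*Proof.* The reductions are given in the Appendix. ∎

These bounds apply to finding the allocation alone, without a certificate of its value. In every instance of the reductions, some admissible network explains the data exactly.

## IV. Examples

### A. Loss from a Single Polytope

Let $n=T=2$ and $\delta_1^0=\delta_2^0=1/2$. Suppose that the budget suffices to lower both $d_i$ to their lower bound $\tau$. The only edges have unknown rates $\beta_{21},\beta_{22}\in[0,1/2]$. The data are

$$p_1=(1,\tfrac12,\tfrac14),\qquad p_2=(0,\tfrac12,\tfrac38).$$

They force $\beta_{21}=1/2$ and $\beta_{22}=0$, so $\rho_0^*=\tau$.

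The relaxation of [4] imposes only

$$\beta_{21}/2\le1-\sqrt{1/2},\qquad(\beta_{21}+\beta_{22})/4\le1-\sqrt{3/4}.$$

It admits $(\beta_{21},\beta_{22})=(0,1/2)$, so its value is $\tau+1/2$. The ratio to the optimum is unbounded as $\tau\to0$, although the data determine the network.

In contrast, every matrix in $\Delta_\varepsilon$ has $\beta_{21}\ge1/2-\varepsilon$ and $(1-\beta_{21}/2)(1-\beta_{22}/2)\ge3/4-2\varepsilon$. Hence $\beta_{22}\le7\varepsilon$, and Theorem 7 gives $\lambda^*\le\tau+7\varepsilon$.

### B. Coupling through Hidden Nodes

The program in [4, Prop. 4] uses one vector $\mathbf u$ for the whole uncertainty set. By Lemma 2, this is exact when $h=0$, and also for the relaxed polytope used there. It need not be exact for $\Delta_0$ when several equations share hidden states.

Let nodes 1, 2, 3 be sensors and nodes 4, 5 be hidden. Take $T=1$, and let all data and all natural recovery rates equal $1/2$. Put $\beta_{14}=\beta_{25}=\beta_{34}=\beta_{35}=1/2$, and let $\beta_{12},\beta_{21}\in[\tau,1-\tau]$ be unknown, with $\tau$ small. Edges of rate $\tau$ from each sensor to each hidden node make the graph strongly connected. Suppose that the budget suffices to lower every $d_i$ to its lower bound $1/4$.

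Eliminating the hidden states shows that $\Delta_0$ is given by

$$(1-\beta_{12}/2)(1-\beta_{21}/2)=1/2.$$

The maximum of $\sqrt{\beta_{12}\beta_{21}}$ on this curve is $2-\sqrt2$. Therefore $\rho^*_0\to9/4-\sqrt2<0.84$ as $\tau\to0$.

Each unknown rate, taken separately, can equal $1-\tau$. A common vector $\mathbf u$ therefore cannot certify a value below $5/4-\tau$. By Corollary 8, the $\varepsilon$-program certifies eradication once $\tau$ and $\varepsilon$ are small.

## V. Conclusions

The nonconvex data-driven allocation problem can be solved to any prescribed resolution of the data by one conic geometric program. Under the hypotheses of Section III-E, the exponent of the running time is $\Theta(W/\varepsilon)$ with full observation. With $h$ hidden nodes, exact data, and bounded $W$ and $\Gamma$, it lies between $\Omega(h/\varepsilon^2)$ and $O(h\varepsilon^{-2}\log2T)$.

We have not determined whether the factor $\log 2T$ is necessary. With hidden nodes and $\eta>\varepsilon/(4\Gamma)$, our bound is exponential in $hT$. The constants have not been optimized, and the scheme has not been tested numerically.

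## Appendix

### A. Encoding a Formula by Product Equations

Let $\varphi$ have $N$ variables and $O(N)$ clauses, each with one to three literals on distinct variables. Let $k\ge2$ divide $N$, adding unused variables if necessary. Partition the variables into *blocks* of size $k$, and put

$$
\alpha=\frac1{2k},\qquad\mu=-\log\Bigl(1-\frac\alpha2\Bigr)\ge\frac1{4k},\qquad\omega=\frac{2k-2}{4k-1}.
$$

Then $\omega<1/2$ and $1-\omega/2=\frac34e^{\mu}$.

Introduce unknowns $s,\sigma\in[0,1/2]$, and one unknown $x_j\in[0,\alpha]$ for each of the $2N$ literals. For a clause with $r$ literals, also introduce $r$ slack unknowns in $[0,\alpha]$. Write

$$E=(1-s/2)(1-\sigma/2),\qquad X(A)=\prod_{j\in A}(1-x_j/2).$$

Consider the system

$$
\begin{aligned}
E&=\tfrac34,&&&&\text{(E0)}\\
E\,X(\{v,\bar v\})&=\tfrac34e^{-\mu}&&\text{for each variable }v,&&\text{(E1)}\\
E\,X(A)&=\tfrac34e^{-k\mu}&&\text{for each block},&&\text{(E2)}\\
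E\prod_{j\in A}(1-x_j/4)&=\tfrac34(1-\alpha/4)^k&&\text{for each block},&&\text{(E3)}\\
(1-s/2)(1-\omega\sigma)X(A')&=\tfrac34e^{-(r-1)\mu}&&\text{for each clause}.&&\text{(E4)}
\end{aligned}
$$

Here $A$ is the set of $2k$ literals of the block. The set $A'$ consists of the negations of the $r$ literals of the clause and its $r$ slacks.

Counting $s$ and $\sigma$ among the $x_j$, each equation $f$ has the form

$$
\prod_j(1-a_{fj}x_j)=q_f
\tag{10}
$$

with rational $a_{fj}\in[0,1/2]$ and $q_f\in[9/16,3/4]$. The coefficient of $s$ is always $1/2$. An *$\varepsilon$-solution* is a choice of unknowns, within their ranges, for which the ratio of the left side to the right side of every equation is within $4\varepsilon$ of 1.

**Lemma 11.** The system always has an exact solution. If $\varphi$ is satisfiable, it has one with $s=1/2$.

Conversely, let $\varepsilon=\gamma/k$ with $0<\gamma\le10^{-3}$, and suppose that some $\varepsilon$-solution has $s>1/8$. Then there are an assignment and a set of *bad* variables, at most $10^5\gamma k$ in each block, such that every violated clause contains a bad variable.

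*Proof.* Given an assignment, put $x_j=\alpha$ for true literals and $x_j=0$ for false ones. Equations (E0)–(E3) then hold for both $(s,\sigma)=(0,1/2)$ and $(s,\sigma)=(1/2,0)$. Give the slacks values in $\{0,\alpha\}$. For the first pair, (E4) asks that exactly $r$ members of $A'$ equal $\alpha$, which the slacks can always arrange. For the second pair it asks for $r-1$, which they can arrange if the clause is satisfied.

For the converse, define $y_j\in[0,1]$ by $1-x_j/2=e^{-\mu y_j}$. After taking logarithms, each equation has error at most $5\varepsilon$. After subtracting the logarithm of (E0), each has error at most $10\varepsilon$. Note that $10\varepsilon/\mu\le40\gamma\le0.04$.

Put $\psi(y)=\log((1+e^{-\mu y})/2)$, so that $\log(1-x_j/4)=\psi(y_j)$. For each block, (E2) and (E3) give

$$
\mu\Bigl|\sum_{j\in A}y_j-k\Bigr|\le10\varepsilon,\qquad\Bigl|\sum_{j\in A}\psi(y_j)-k\psi(1)\Bigr|\le10\varepsilon.
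$$

We have $\psi(0)=0$ and $|\psi(1)|\le\mu/2$. Since $e^{-\mu}\ge7/8$, we also have $\psi''\ge\mu^2/5$ on $[0,1]$. Hence $\psi(y)\le y\psi(1)-\mu^2y(1-y)/10$. Summing over $A$ yields

$$\sum_{j\in A}y_j(1-y_j)\le150\,\varepsilon/\mu^2\le2400\,\gamma k.$$

Call a variable bad if one of its literals has $y_j\in(0.04,0.96)$. Such a literal contributes more than $1/27$ to the sum, which proves the bound on the number of bad variables.

By (E1), $|y_v+y_{\bar v}-1|\le0.04$. Thus every variable that is not bad has exactly one literal with $y_j\ge0.96$, and we declare that literal true. Assign the bad variables arbitrarily.

Suppose that a violated clause contains no bad variable. Then $\sum_{j\in A'}y_j\ge r-0.12$. Equation (E4) gives

$$
\Bigl|\sum_{j\in A'}y_j-y_0(\sigma)-(r-1)\Bigr|\le0.04,\qquad y_0(\sigma)\triangleq\frac1\mu\log\frac{1-\omega\sigma}{1-\sigma/2},
$$

so $y_0(\sigma)\ge0.84$. The function $y_0$ is convex because $\omega<1/2$, and it satisfies $y_0(0)=0$ and $y_0(1/2)=1$. Hence $y_0(\sigma)\le2\sigma$, and $\sigma\ge0.42$. But then

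$$E<\tfrac{15}{16}\cdot0.79<\tfrac34(1-4\varepsilon),$$

which contradicts (E0). ∎

We use two choices of parameters.

- **Choice 1.** Take $k=2$, $\gamma=10^{-6}$, and $\varepsilon_0=\gamma/2$. There are then no bad variables. If $\varphi$ is unsatisfiable, every $\varepsilon_0$-solution has $s\le1/8$.
- **Choice 2.** Suppose that each variable occurs at most $D$ times. Take $k=N$ and a constant $\gamma\le10^{-3}$ with $10^5\gamma D<\gamma_0$. If every assignment violates at least $\gamma_0N$ clauses, every $(\gamma/N)$-solution has $s\le1/8$.

### B. Common Parts of the Reductions

*Control nodes.* Nodes 1 and 2 are the only control nodes. Both are sensors, with $\delta_i^0=1/2$, $\underline d_i=3/8$, and $g_i(d)=\frac32(1/d-2)$. The budget is $C=1=g_i(3/8)$. Node 1 has a loop of unknown rate $s\in[0,1/2]$. Node 2 has a loop of known rate $1/4$, no other edges, and zero data.

Every other node has recovery rate 1, and the graph has no other cycles. Therefore

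$$\rho(M(B,\mathbf d))=\max\{s+d_1,\ 1/4+d_2\}.$$

Let $\mathbf d$ solve Problem 1 with $\eta=0$ and $\zeta=1/20$.

- If $s=1/2$ occurs in $\Delta_0$, then $J_0(\mathbf d)\ge1/2+d_1$ and $\rho^*_\varepsilon\le7/8$. Hence $d_1\le17/40$.
- If $s\le1/8$ throughout $\Delta_\varepsilon$, then $\rho^*_\varepsilon\le5/8$, so $d_2\le17/40$. Since $g_i(17/40)=9/17>1/2$, the budget forces $d_1>17/40$.

The allocation thus distinguishes these two cases.

*Clock and signals.* The *clock* is a directed path of $T$ sensors, numbered $0,\dots,T-1$, whose edges have known rate 1. Clock node $t$ has value 1 at time $t$ and value 0 at all other times. These data satisfy (1).

A *signal* is a sensor with a prescribed sequence $a(t)\in[0,1]$ such that $a(t)+a(t+1)\le1$. Its only incoming edges come from the clock. The edge from clock node $t$ has known rate $a(t+1)/(1-a(t))$, or 0 if $a(t)=1$. These data also satisfy (1).

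### C. Proof of Theorem 10(a) and (c)

Number the equations (10) by $t=0,\dots,T-1$. For each unknown $x_j$ other than $s$, create a signal with values $a_{tj}$ for $t<T$ and value 0 at time $T$. Join it to node 1 by an edge of unknown rate $x_j$, with the range of $x_j$ as its prior interval. Join clock node $t$ to node 1 with known rate $1-1/(2q_t)$. Let the data of node 1 be constantly $1/2$.

The error in the equation of node 1 at time $t$ is

$$\frac14\Bigl|\frac1{q_t}\prod_j(1-a_{tj}x_j)-1\Bigr|,$$

where the loop supplies the factor $1-s/2$. All other residuals vanish. Hence $\Delta_\varepsilon$ corresponds exactly to the set of $\varepsilon$-solutions. The instance has polynomial size and $W=O(N/k)$, and $\Delta_0\ne\emptyset$ by Lemma 11.

With Choice 2, we have $W=O(1)$ and $1/\varepsilon=O(N)$. By Lemma 11 and Appendix B, a solution of Problem 1 decides the gap problem. With Choice 1, we have $W=O(N)$ and $\varepsilon=\varepsilon_0$, and a solution decides satisfiability. This proves (a).

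Since $\rho^*_0\le\rho^*_{\varepsilon_0}$, an allocation as in (c) solves Problem 1 for Choice 1. This proves (c). ∎

### D. Proof of Theorem 10(b)

Use Choice 1, and number the unknowns $x_1=s,x_2,\dots,x_m$, where $m=O(N)$. Each equation involves at most eight unknowns. We give each equation its own sensor, with private copies of its unknowns. The hidden nodes force the copies to agree.

Fix any $h\in[m]$. Distribute the unknowns among $h$ hidden nodes so that each holds at most $\kappa=\lceil m/h\rceil$ of them. Let $\mathcal X$ be a multiset of vectors in $\{-1,1\}^\kappa$ whose coordinates are uniform and four-wise independent. Such a multiset, of even size $\nu$ polynomial in $\kappa$, can be constructed in polynomial time [24]. At each hidden node, identify the unknowns it holds with distinct coordinates. Put

$$
T=2m+3,\qquad a_0=\frac1{14\lceil\sqrt\kappa\,\rceil},\qquad q=\Bigl(1-\frac1{4\nu}\Bigr)^{\nu/2}\ge\frac78,\qquad\varepsilon=\frac{a_0\varepsilon_0}{36}.
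$$

*Hidden nodes.* Each hidden node $i$ has $2\nu$ incoming edges, with unknown rates in $[0,1/(4\nu)]$. They come from private signals indexed by $(\chi,\pm1)$ for $\chi\in\mathcal X$. If $i$ holds $x_r$, then the $\nu$ signals $(\chi,\chi_r)$ equal 1 at time $2r-1$. All other values of these signals are 0. Started from 0, node $i$ can therefore be nonzero only at the times $2r$ for which it holds $x_r$.

We claim that, for any $\mathbf x\in[0,1/2]^m$, these rates can be chosen so that

$$
(1-p_i(2r))(1-a_0x_r)=q\qquad\text{whenever }i\text{ holds }x_r.
\tag{11}
$$

Put $\tau=-\log(1-1/(4\nu))\ge1/(4\nu)$, and write each rate as $1-e^{-\tau(1+\xi)/2}$ with $\xi\in[-1,1]$. Then

$$1-p_i(2r)=qe^{-\tau Y_r/2},\qquad Y_r=\sum_{\chi\in\mathcal X}\xi_{\chi,\chi_r}.$$

Thus (11) asks for $Y_r=(2/\tau)\log(1-a_0x_r)$, whose absolute value is at most $8\nu a_0\le\nu/\sqrt{3\kappa}$.

The attainable vectors $(Y_r)$ form a compact convex set. Its support function in a direction $\mathbf v$ is

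$$
\sum_{\chi\in\mathcal X}\Bigl(\Bigl|\sum_{r:\chi_r=1}v_r\Bigr|+\Bigl|\sum_{r:\chi_r=-1}v_r\Bigr|\Bigr)\ge\sum_{\chi\in\mathcal X}|\mathbf v^T\chi|\ge\frac{\nu\|\mathbf v\|_2}{\sqrt3}\ge\frac{\nu\|\mathbf v\|_1}{\sqrt{3\kappa}}.
$$

The middle step is the fourth moment inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$ [25], applied to $Z=\mathbf v^T\chi$, for which $\mathbb EZ^2=\|\mathbf v\|_2^2$ and $\mathbb EZ^4\le3\|\mathbf v\|_2^4$. The set therefore contains the cube $\{|Y_r|\le\nu/\sqrt{3\kappa}\}$, which proves the claim.

*Test sensors.* For each equation $f$, create a sensor. For each unknown $x_r$ in $f$, it has an edge from a private signal, with an unknown rate $x_r^f$ in the range of $x_r$. It also has an edge of known rate 1 from each hidden node that holds an unknown of $f$. Its data are 0 at even times. The steps that start at even times are specified as follows.

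- At time $2r$, for $x_r$ in $f$, the signal of $x_r^f$ equals $a_0$. The next datum is $1-q$.
- At time $2m+2$, the signal of each $x_r^f$ equals $a_{fr}$. The next datum is $1-q_f$.
- At every other even time $t$, the sensor has an edge of rate 1 from clock node $t$. The next datum is 1, whatever the other inputs are.

All unspecified signal values are 0.

*Node 1.* Besides its loop, node 1 has an edge of rate 1 from the hidden node that holds $x_1$. It has an edge of rate $a_0$ from clock node 1, and edges of rate 1 from all clock nodes $t\ge3$. Its data are

$$
p_1(0)=p_1(1)=0,\qquad p_1(2)=a_0,\qquad p_1(3)=(1-a_0)(1-q)+a_0/2,
$$

and $p_1(t+1)=1-p_1(t)/2$ for $t\ge3$. We regard its loop rate as one more copy of $x_1$.

*From solutions to networks.* Take an exact solution of (10), and give every copy the value of its unknown. Start the hidden nodes from 0, and choose their rates to satisfy (11). Then every observation is reproduced exactly. In particular, all inputs of a test sensor vanish at odd times, so it returns to 0. Hence $\Delta_0\ne\emptyset$, and $s=1/2$ occurs in $\Delta_0$ when $\varphi$ is satisfiable.

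*From networks to solutions.* Take $B\in\Delta_\varepsilon$ and a completion that witnesses its membership. At a positive even time $2r$, every hidden node that does not hold $x_r$ has value at most $\varepsilon$, because its inputs were zero at the preceding time. At time $2m+2$, this applies to all hidden nodes.

Let $i$ hold $x_r$. The residual bound at time $2r$ shows that every copy $x$ of $x_r$ satisfies

$$|(1-p_i(2r))(1-a_0x)-q|\le8\varepsilon.$$

For a test sensor, the at most seven other hidden neighbors contribute $7\varepsilon$ of this bound. For the loop of node 1, the error is at most $\varepsilon/(1-a_0)$. It follows that $1-p_i(2r)\ge4/5$, and that any two copies of $x_r$ differ by at most $20\varepsilon/a_0$.

Choose one reference copy of each unknown, using the loop of node 1 for $x_1$. By the residual bound at time $2m+2$, the copies at sensor $f$ satisfy equation $f$ with absolute error at most $9\varepsilon$. The reference copies therefore satisfy it with absolute error at most

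$$9\varepsilon+8\cdot\tfrac12\cdot20\varepsilon/a_0\le81\varepsilon/a_0.$$

Since $q_f\ge9/16$, the relative error is at most $144\varepsilon/a_0=4\varepsilon_0$. The reference copies thus form an $\varepsilon_0$-solution. If $\varphi$ is unsatisfiable, then $s\le1/8$ throughout $\Delta_\varepsilon$.

*Parameters.* By Appendix B, a solution of Problem 1 decides whether $\varphi$ is satisfiable. The instance has polynomial size. A test sensor has total prior width at most $1+6/4$, and every other node has width at most $1/2$, so $W\le5/2$. The hidden nodes are pairwise nonadjacent and have $\ell_i\le1/2$. Each sensor has at most eight hidden in-neighbors, so $\Gamma\le16$.

Finally, $h/\varepsilon^2=O(h\kappa)=O(N)$, so an algorithm with running time $2^{o(h/\varepsilon^2)}$ would contradict ETH. The choices $h=1$ and $h=m$ give the two special cases. ∎

*Remark 12.* The reductions use rates equal to 0 or 1, and graphs that are not strongly connected. Parts (a) and (b) persist for complete graphs with all rates in $(0,1)$, with $\Gamma\le17$ in (b), if an exponentially small $\eta>0$ is allowed.

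To see this, apply $x\mapsto\tau'+(1-2\tau')x$ to all contact and recovery rates, including those of absent edges. Residuals change by at most $(n+1)\tau'$. Take this quantity as $\eta$, and halve $\varepsilon$. For small $\tau'$, the new $\Delta_\eta$ contains the image of the old $\Delta_0$, and the new $\Delta_{\eta+\varepsilon/2}$ lies in the image of the old $\Delta_\varepsilon$. By [26],

$$|\rho(M)-\rho(M')|\le(\|M\|_2+\|M'\|_2)^{1-1/n}\|M-M'\|_2^{1/n}.$$

Hence a suitable $\tau'$ of polynomial bit length moves each spectral radius by at most $10^{-3}$ and $\Gamma$ by at most 1. The threshold $17/40$ in Appendix B becomes $0.427$, and the argument is unchanged because $g_i(0.427)>1/2$.
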